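\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}

\title{The Critical Residual Norm for Neural HJB Solvers:\\ From Controlled Volatility to Solution Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solvers for Hamilton--Jacobi--Bellman equations are trained and assessed through an $L^p$ norm of the residual, usually with $p=2$. We show that each uniformly elliptic Bellman equation on the torus with state-independent diffusion controls has a critical exponent $p_*$, which depends only on those controls. Above $p_*$, compactness and a vanishing residual force convergence to the solution. Below $p_*$, every supersolution is a $C^1$ limit of networks with vanishing residual.

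For symmetric control sets, we prove that $p_*$ is, to leading order, the dimension minus the smallest effective rank of the volatility. If $\delta$ denotes this difference and $K$ the ellipticity ratio, then $(1+K/d)^{-2}\delta\le p_*\le(1+\sqrt\delta)^2+1$. When each volatility ranges over a common interval, the mean squared loss is sound if and only if the Cordes condition holds. In dimension $100$ this means $K<11/9$. For $N$ arbitrary controls, $p_*=O(K\log N)$ in every dimension, and the logarithm is optimal.
\end{abstract}

\section{Introduction}

High-dimensional stochastic control is one of the main applications of neural PDE solvers \cite{SS,BEJ}. No reference solution is usually available there, so a physics-informed neural network (PINN) \cite{RPK} has to be judged by its residual. The norm in which the residual is measured matters. The mean square can be estimated by sampling, while verifying a uniform bound by subdivision takes a number of cells that is exponential in the dimension.

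Mukherjee, Fitzsimmons, Del Rey Fern\'andez, and Liu \cite{MFDL} ask when a small residual guarantees a small error. Their answer is compactness, which they enforce through a penalty on the Lipschitz constant. Their convergence theorems assume that the residual depends continuously on the network in the topology in which compactness holds. A Lipschitz penalty gives compactness in the uniform norm, and differential operators are not continuous in that norm. So it remains to decide for which PDEs, and for which residual norms, the conclusion is true.

We settle this for Bellman equations with controlled volatility. Networks can oscillate in their second derivatives while their values and gradients converge. These oscillations can make the residual small by driving it onto a set of small measure. Whether they succeed depends on a single exponent, and we estimate this exponent from both sides by an explicit spectral quantity.

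Our contributions are the following:
\begin{enumerate}
\item We prove a dichotomy for every control set: the $L^p$ loss either is sound or cannot distinguish the solution from any supersolution (Theorem~\ref{thm:dichotomy}).
\item We determine the critical exponent to leading order for symmetric control sets with arbitrary spectra (Theorem~\ref{thm:main}). For volatility intervals we find the exact threshold for every integer exponent, including the mean squared loss (Theorem~\ref{thm:interval}).
\item We prove error estimates in which the exponent is logarithmic in the number of controls and independent of the dimension (Theorem~\ref{thm:finite}).
\end{enumerate}

\section{Related Works}

\textbf{Residual Bounds for Neural Solvers.}
The error bounds of \cite{MM,MFDL} start from a stability estimate for the equation. For fully nonlinear equations, \cite{AB,Nakano} obtain convergence from H\"older or Sobolev constraints that are strong enough to control the residual pointwise. The closest work on the choice of norm is that of Wang, Li, He, and Wang \cite{WLHW}. They show that a class of HJB equations with a fixed diffusion and a superlinear gradient term is stable only for large $p$. In that setting a gradient bound turns the nonlinearity into a bounded drift. The failure studied here persists under convergence in $C^1$.

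\textbf{Sharp Exponents for Elliptic Equations.}
The Cordes condition \cite{Cordes} is the classical sufficient condition for an $L^2$ theory in nondivergence form, and it underlies finite element methods for Bellman equations \cite{SmS}. The Aleksandrov--Bakelman--Pucci (ABP) estimate holds with data in $L^d$, and Fabes and Stroock \cite{FS} showed that a slightly smaller exponent suffices. Pucci \cite{Pucci} conjectured the sharp exponent under a lower bound on $\lambda_{\min}(a)/\tr a$, on the basis of a radial example. The planar case is due to Astala, Iwaniec, and Martin \cite{AIM}. Kuo and Trudinger \cite{KT} obtained integer exponents for coefficients in the duals of the G\aa rding cones.

Recently, Chen, Trudinger, and Wang \cite{CTW} proved Pucci's conjecture, together with a sharp counterpart in which the largest eigenvalue replaces the trace. See also Hung and Wu \cite{HW} for the adjoint problem. The classes in \cite{CTW} are specified by one ellipticity constant. Theorem~\ref{thm:main} treats arbitrary spectra, and it includes exponents below $d/2$, where no ABP estimate exists. Theorem~\ref{thm:interval} concerns a one-parameter class, and we claim no priority where it overlaps with these works, in particular for exponents above $d/2$.

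\textbf{Methods.}
Testing a linear equation against the solution of a Hessian equation is the idea of \cite{KT}; see also \cite{Serre,GRS}. Our oscillating approximations use the correctors of periodic homogenization \cite{Evans}. The lower bounds combine laminates \cite{CFMM} with an extremal function in the manner of Burkholder \cite{Burk} and an exchangeable-pair argument \cite{Stein}. Tracking a logarithmic derivative in Lemma~\ref{lem:poly} is inspired by the barrier method of \cite{BSS}. The use of the heat flow in Theorem~\ref{thm:finite} follows \cite{NV}.

\section{Problem formulation}

Let $\T^d=\R^d/\mathbb Z^d$ with $d\ge2$. Integrals are over $\T^d$, and $a:M=\tr(aM)$. Throughout, $1<p<\infty$ and $q=p/(p-1)$. A \emph{network} is a one-hidden-layer $\tanh$ network in the features $\cos2\pi x_i$ and $\sin2\pi x_i$. Networks are dense in $C^2(\T^d)$ \cite{Hornik}.

\subsection{The Bellman Operator}

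We consider the discounted equation $O(u)=0$, where
\begin{equation}\label{eq:O}
O(v)(x)=v(x)-\max_\alpha\big\{a_\alpha:D^2v(x)+b_\alpha(x)\cdot\nabla v(x)+h_\alpha(x)\big\}.
\end{equation}
The control $\alpha$ ranges over a compact metric space. The coefficients are continuous, and $b_\alpha,h_\alpha$ are Lipschitz in $x$, uniformly in $\alpha$. The \emph{diffusion set} $\Ac=\{a_\alpha\}$ is a compact set of symmetric matrices, normalized so that
\[
I\le a\le KI\qquad\text{for all }a\in\Ac .
\]
The equation has a unique solution $u$, and $u\in C^2(\T^d)$ \cite{CC,Safonov}.

\subsection{Residual Loss}

The following adapts the notion of sound approximation from \cite{MFDL}. We use the exact residual norm, so that sampling error plays no role.

\begin{definition}
The $L^p$ loss is \emph{sound} for $O$ if every sequence $v_n\in C^2(\T^d)$ that has compact closure in $C(\T^d)$ and satisfies $\|O(v_n)\|_p\to0$ converges uniformly to $u$.
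\end{definition}

Soundness will depend on how far the controlled diffusion can concentrate its invariant measure.

\begin{definition}
A \emph{stationary family} consists of finitely many matrices $a_n\in\Ac$ and smooth positive functions $w_n$ such that
\begin{equation}\label{eq:stat}
\sum_n a_n:D^2w_n=0,\qquad \int W=1,\quad\text{where } W=\sum_nw_n .
\end{equation}
Thus $W$ is the invariant density of the diffusion with coefficient $\sum_n(w_n/W)a_n$. Let $C_p(\Ac)$ be the supremum of $\|W\|_q$ over all stationary families. It is nonincreasing in $p$. The \emph{critical exponent} is
\[
p_*(\Ac)=\inf\{p>1: C_p(\Ac)<\infty\}.
\]
\end{definition}

We address three questions:
\begin{itemize}
\item \textbf{Soundness.} What happens on either side of $p_*$?
\item \textbf{Threshold.} Can $p_*$ be read off from the matrices in $\Ac$?
\item \textbf{Dimension.} When does an exponent independent of $d$ suffice?
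\end{itemize}

\section{A Dichotomy for Convergence under Compactness}

All proofs are given in the appendices.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $O$ be any operator \eqref{eq:O} with diffusion set $\Ac$.
\begin{enumerate}
\item[(a)] If $C_p(\Ac)<\infty$, then the $L^p$ loss is sound. If in addition $b_\alpha\equiv0$, then every $v\in C^2(\T^d)$ satisfies
\begin{equation}\label{eq:certificate}
\|v-u\|_1\le\Big(1+\frac{\log(6d)}{2\pi^2}\Big)\,C_p(\Ac)\,\|O(v)\|_p .
\end{equation}
\item[(b)] If $C_p(\Ac)=\infty$, then for every $v\in C^2(\T^d)$ with $O(v)\ge0$ there are networks $v_n$ such that
\[
\|O(v_n)\|_p\to0\qquad\text{and}\qquad v_n\to v\ \text{ in }C^{1,\gamma}\text{ for every }\gamma<1 .
\]
\end{enumerate}
\end{theorem}

In (b) one may take $v=u+c$ for any $c>0$. The error is then arbitrarily large, although the loss tends to zero and the gradients converge uniformly to the true gradient. No Lipschitz penalty can exclude such a sequence.

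\begin{remark}[Boundary and initial data]\label{rem:local}
The proof of (b) adds to $v$ perturbations that are supported in small cubes and tend to zero in $C^1$. It applies without change on bounded domains, without the discount term, and with a time derivative. Before the final approximation by a network, the boundary and initial values of $v$ are preserved exactly.
\end{remark}

\section{The Critical Exponent}

Let $a$ be a diffusion matrix whose volatility $\sigma=\sqrt a$ has eigenvalues $\sigma_i$. The \emph{effective rank} of $\sigma$ is $(\tr\sigma)^2/\tr\sigma^2$, and we define the \emph{rank defect}
\begin{equation}\label{eq:delta}
\delta(a)=d-\frac{(\tr\sigma)^2}{\tr\sigma^2}
=\frac{\sum_{i<j}(\sigma_i-\sigma_j)^2}{\sum_i\sigma_i^2}
=\min_{c>0}\sum_i(1-c\sigma_i)^2 .
\end{equation}
Put $\delta(\Ac)=\max_{a\in\Ac}\delta(a)$. We call $\Ac$ \emph{symmetric} if, for each $a\in\Ac$, it contains every diagonal matrix with the same eigenvalues as $a$. Rotation-invariant sets are symmetric, and so are permutation-invariant sets of diagonal matrices.

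\begin{theorem}[Effective rank formula]\label{thm:main}
Let $\delta=\delta(\Ac)$.
\begin{enumerate}
\item[(a)] For every $\Ac$ we have $C_d(\Ac)\le K$, and for every integer $k$ with $(1+\sqrt\delta)^2<k\le d$,
\[
C_k(\Ac)\le K\,\frac{\sqrt k-1}{\sqrt k-1-\sqrt\delta}.
\]
\item[(b)] If $\Ac$ is symmetric, then
\[
\max\Big\{\frac12,\ \Big(1+\frac Kd\Big)^{-2}\Big\}\,\delta\ \le\ p_*(\Ac)\ \le\ (1+\sqrt\delta)^2+1 .
\]
\end{enumerate}
\end{theorem}

For symmetric sets, $p_*$ is therefore always comparable to $1+\delta$, with absolute constants. Moreover, $p_*/\delta\to1$ whenever $\delta\to\infty$ and $K=o(d)$.

\begin{remark}[The ABP exponent of a prescribed spectrum]
Consider the estimate $\sup|v|\le C\|a(x):D^2v\|_p$ on the unit ball, for $v$ vanishing on the boundary and measurable $a(x)\in\Ac$. It fails for $p<d/2$ by scaling. It fails for $p<p_*$ by Remark~\ref{rem:local}, applied to $v=1-|x|^2$. For an integer $k\le d$ with $k>\max\{d/2,(1+\sqrt\delta)^2\}$, Appendix~\ref{app:upper} places $\Ac$ in the interior of the dual of the $k$th G\aa rding cone, so the estimate holds by \cite{KT}. The sharp exponent of any symmetric class is thus $\max\{d/2,\delta\}+O(\sqrt d+K)$.
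\end{remark}

The standard models of uncertain volatility admit an exact answer. For $K>1$, call $\Ac\subset\{I\le a\le KI\}$ an \emph{interval class} if it contains all diagonal matrices with diagonal entries in $\{1,K\}$. Let $S_l$ denote the $l$th elementary symmetric polynomial.

\begin{theorem}[Interval classes]\label{thm:interval}
Let $\Ac$ be an interval class. Then $p_*(\Ac)\ge\delta(\Ac)$, and
\[
p_*(\Ac)=d\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2+O_K(\sqrt d).
\]
For $1\le j<d$, let $\mu_j\in\R^d$ have $j$ entries equal to $-(d-j)$ and $d-j$ entries equal to $Kj$. For an integer $2\le k\le d$, the $L^k$ loss is sound if and only if for each $j$ there is $l\le k$ with $S_l(\mu_j)<0$. In particular, the mean squared loss is sound if and only if
\begin{equation}\label{eq:cordes}
j(d-j)(K-1)^2<jK^2+d-j\qquad\text{for }j=1,\dots,d-1 .
\end{equation}
\end{theorem}

Condition \eqref{eq:cordes} is the Cordes condition $(d-1)\tr a^2<(\tr a)^2$ for the matrices with eigenvalues in $\{1,K\}$. It holds exactly for $K<K_d$, where $K_d=1+(2+o(1))/\sqrt d$. The classical radial example corresponds to $j=1$, and that inequality fails only when $K\ge2(d-1)/(d-2)$.

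\section{Error Estimates for Finitely Many Controls}

Symmetric sets typically contain exponentially many matrices. An exponent proportional to $d$ can occur only for sets of that size.

\begin{theorem}[Dimension-free exponent]\label{thm:finite}
Let $\Ac$ consist of $N$ matrices, not necessarily commuting, and let $p\ge2$. If
\[
\beta:=\Big(\frac{K-1}{K+1}\Big)^2N^{1/(p-1)}<1,
\]
then $C_p(\Ac)\le(1-\beta)^{-1/q}$. In particular, $p_*(\Ac)\le\max\{2,\,1+\frac K4\log N\}$.

Conversely, for $K>1$ and $d\ge\log_2N$ there is a set of at most $N$ matrices with $p_*\ge c_K\log N$, where $c_K>0$ depends only on $K$.
\end{theorem}

Inserted in \eqref{eq:certificate}, Theorems~\ref{thm:main}(a) and \ref{thm:finite} give explicit error bounds that require no knowledge of $u$ and no bound on the network.

\section{Numerical examples}

All numbers below are evaluations of the preceding formulas. Table~\ref{tab:K} lists the threshold for the mean squared loss.

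\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Dimension $d$ & 3 & 4 & 10 & 100\\
\midrule
Exact threshold $K_d$ & 4 & 3 & 1.93 & $11/9$\\
Radial example & 4 & 3 & 2.25 & 2.02\\
\bottomrule
\end{tabular}
\caption{The mean squared loss is sound for an interval class if and only if $K<K_d$.}\label{tab:K}
\end{table}

\begin{example}[Black--Scholes--Barenblatt equation]
The benchmark of \cite{BEJ} has $d=100$ assets with volatilities in $[0.1,0.4]$. In logarithmic prices, its diffusion set is a multiple of an interval class with $K=16$. Here $\delta=36$, so $36\le p_*\le50$. By Remark~\ref{rem:local}, on a bounded space-time cylinder every smooth supersolution is a $C^1$ limit of networks whose $L^p$ residual tends to zero, for any $p<36$.
\end{example}

\begin{example}[Eight regimes]
Take $N=8$, $K=2$, and no drift. Then $C_2(\Ac)\le3$ in every dimension. For $d=1000$, estimate \eqref{eq:certificate} gives $\|v-u\|_1\le4.4\,\|O(v)\|_2$.
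\end{example}

\section{Conclusions}

For the Bellman equations \eqref{eq:O}, compactness makes the $L^p$ loss sound above a critical exponent and fails to do so below it. For symmetric control sets this exponent is the rank defect of the volatility, up to lower-order terms. For finite control sets it is at most logarithmic in the number of controls. We have not determined $p_*$ exactly for a general spectrum, and without symmetry we give only upper bounds. Our negative results concern what the loss can certify. They do not say whether a particular optimizer finds the spurious approximations.

\appendix

\section{Background Results}\label{app:background}

We use the following known facts.

\paragraph{(F1) Cell problem \cite{Evans,CC}.}
If $F$ is convex and uniformly elliptic and $f\in C^\infty(\T^d)$, there is a unique $c\in\R$ for which $F(D^2\psi)+f=c$ has a solution $\psi\in C^2(\T^d)$. By the maximum principle, $c$ is $1$-Lipschitz in $f$ for the uniform norm.

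\paragraph{(F2) G\aa rding cones \cite{CNS,Wang}.}
The set $\Gamma_k=\{m\in\R^d:S_1(m),\dots,S_k(m)>0\}$ is a permutation-invariant convex cone that contains the positive orthant. Its closure is $\{S_1,\dots,S_k\ge0\}$, and a point of the closure with $S_k>0$ lies in $\Gamma_k$. Deleting an entry maps $\Gamma_k$ into the cone $\Gamma_{k-1}$ of $\R^{d-1}$. On $\Gamma_k$, the quotient $S_k/S_{k-1}$ is strictly increasing in each variable, and Maclaurin's inequality $S_k\le\binom dk(S_1/d)^k$ holds.

For a symmetric matrix, $S_k$ and $\Gamma_k$ refer to its eigenvalues. If $M\in\Gamma_k$, then its diagonal in any orthonormal basis lies in $\Gamma_k$, because the diagonal is an average of permutations of the eigenvalues.

\paragraph{(F3) Hessian equation.}
If $f\in C^\infty(\T^d)$ is positive and $\int f^k=1$, there is $\varphi\in C^\infty(\T^d)$ with $I+D^2\varphi\in\Gamma_k$ and $S_k(I+D^2\varphi)=\binom dkf^k$. This follows from the existence theorem of \cite{DK} for the complex Hessian equation on a compact K\"ahler manifold, applied to a flat complex torus. The normalized solution is unique, so it is independent of the imaginary parts when $f$ is.

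\section{Proof of the Dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(a)]
Write $\Pc(M)=\max_{a\in\Ac}a:M$ and $\bar b=\max|b_\alpha|$. Given $v$, take a smooth $f\ge|O(v)|$ that is uniformly as close to $|O(v)|$ as we wish. Both $z=v-u$ and $z=u-v$ satisfy
\begin{equation}\label{eq:err}
z\le f+\Pc(D^2z)+\bar b\,|\nabla z| .
\end{equation}
By (F1), solve $\Pc(D^2\psi)+f=c$ with $\min\psi=0$. Evaluating at a minimum point gives $c\ge0$. We claim that
\begin{equation}\label{eq:psi}
c\le C_p(\Ac)\|f\|_p,\qquad \int\psi\le\frac{\log(6d)}{2\pi^2}\,c .
\end{equation}

Given $\varepsilon>0$, choose finitely many $a_n\in\Ac$ and smooth positive weights $\theta_n(x)$ of sum one such that $\sum\theta_na_n:D^2\psi\ge\Pc(D^2\psi)-\varepsilon$. The diffusion with coefficient $\sum\theta_na_n$ has a smooth positive invariant density $W$, and $w_n=\theta_nW$ is a stationary family. Integrating the cell equation against $W$ gives $c\le\int Wf+\varepsilon$. This proves the first bound.

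For the second bound, fix $a\in\Ac$ and let $P_t$ be the semigroup generated by $a:D^2$. Since $a:D^2\psi\le c$, we have $P_t\psi(x_0)\le ct$ at a zero $x_0$ of $\psi$. Take $t=\log(6d)/(4\pi^2)$. The heat kernel of $\T^d$ at time $t$ is at least $(1-2\sum_{n\ge1}(6d)^{-n^2})^d\ge1/2$. Since $a\ge I$, the kernel of $P_t$ is its convolution with a probability measure, and it obeys the same bound. Hence $\frac12\int\psi\le ct$.

Suppose $\bar b=0$. At a maximum point of $z-\psi$, inequality \eqref{eq:err} gives $z\le c$. Thus $|v-u|\le\psi+c$ everywhere, and \eqref{eq:certificate} follows from \eqref{eq:psi}.

For soundness with general drift, let $v_n$ have compact closure and $\|O(v_n)\|_p\to0$. Choose $f_n,\psi_n,c_n$ as above, so that $c_n\to0$ and $\int\psi_n\to0$. Fix a sign and pass to a subsequence along which $z_n=\pm(v_n-u)$ converges uniformly to some $z$. It suffices to prove $\max z\le0$.

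Let $g(s)=\varepsilon(1-e^{-2s/\varepsilon})$, and let $x_n$ maximize $z_n-g(\psi_n)$. Since $\psi_n\ge0$ tends to zero in measure and $z$ is continuous, these maxima tend to $\max z$. Therefore $z_n(x_n)\to\max z$ and $\psi_n(x_n)\to0$. In particular $g'=g'(\psi_n(x_n))\in[1,2]$ for large $n$. At $x_n$ we have
\[
\nabla z_n=g'\nabla\psi_n,\qquad D^2z_n\le g'\Big(D^2\psi_n-\frac2\varepsilon\nabla\psi_n\otimes\nabla\psi_n\Big).
\]
Using \eqref{eq:err} and $a\ge I$, we obtain
\[
z_n(x_n)\le f_n+g'\Big(c_n-f_n-\frac2\varepsilon|\nabla\psi_n|^2+\bar b|\nabla\psi_n|\Big)\le2c_n+\frac{\bar b^2\varepsilon}4 .
\]
Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
Fix $\varepsilon>0$. Since $C_p(\Ac)=\infty$, there are a stationary family and a smooth $f\ge0$ with $\|f\|_p\le\varepsilon$ and $\int Wf\ge1$. Put
\[
\ell_\alpha(x)=a_\alpha:D^2v+b_\alpha\cdot\nabla v+h_\alpha-v,\qquad L=\max_{\alpha,x}|\ell_\alpha(x)| .
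\]
Partition $\T^d$ into cubes $Q$ with centers $x_Q$, so small that $|\ell_\alpha-\ell_\alpha(x_Q)|\le\varepsilon$ on $Q$ for all $\alpha$. Define
\[
F_Q(M)=\max_\alpha\{a_\alpha:M+\ell_\alpha(x_Q)\}.
\]

Let $c(s)$ be the constant in the cell problem $F_Q(D^2\psi)+sf=c(s)$. Then $c(0)=F_Q(0)=-O(v)(x_Q)\le0$. On the other hand, $F_Q(M)\ge a_n:M-L$ for each matrix of the stationary family, so integration against $w_n$ and summation give $c(L)\ge0$. By continuity, $c(s)=0$ for some $s\in[0,L]$. The corresponding solution $\psi_Q$ satisfies $|F_Q(D^2\psi_Q)|\le Lf$.

Take cutoffs $\zeta_Q\in C_c^\infty(Q)$ with values in $[0,1]$, and for integers $n$ set
\[
\tilde v_n(x)=v(x)+n^{-2}\sum_Q\zeta_Q(x)\psi_Q(nx).
\]
Then $\tilde v_n\to v$ in $C^{1,\gamma}$ for every $\gamma<1$. On $Q$,
\[
|O(\tilde v_n)(x)|\le\big|F_Q\big(\zeta_Q(x)D^2\psi_Q(nx)\big)\big|+\varepsilon+o(1)\qquad(n\to\infty).
\]
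The first term is at most $Lf(nx)$ where $\zeta_Q=1$. Elsewhere it is bounded independently of $n$ and of the cutoffs. Choosing $\zeta_Q=1$ outside a set of sufficiently small measure, we get $\limsup_n\|O(\tilde v_n)\|_p\le(L+2)\varepsilon$. A diagonal argument as $\varepsilon\to0$ and the density of networks in $C^2$ complete the proof.
\end{proof}

\section{Upper Bounds on the Critical Exponent}\label{app:upper}

\begin{lemma}\label{lem:hessian}
If $\eta>0$ and $a:M\ge\eta\tr M$ for all $a\in\Ac$ and $M\in\Gamma_k$, then $C_k(\Ac)\le K/\eta$.
\end{lemma}

\begin{proof}
Take $f$ and $\varphi$ as in (F3). By Maclaurin's inequality, $\tr(I+D^2\varphi)\ge d\,f$. For any stationary family,
\[
\eta d\int Wf\le\int\sum_nw_n\,a_n:(I+D^2\varphi)=\int\sum_nw_n\tr a_n\le Kd .
\]
Take the supremum over $f$.
\end{proof}

To verify this hypothesis from the rank defect, we need an inequality for polynomials. For a polynomial $P$ with only real roots and $P(0)>0$, define
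\[
\Lambda(P)=\sup\Big\{\frac{tP'(t)}{P(t)}:\ t\ge0,\ P>0\text{ on }[0,t]\Big\}\in[0,\deg P].
\]

\begin{lemma}\label{lem:poly}
If $P$ has only real roots and $P(0),P'(0),P''(0)>0$, then
\[
\big(1+\sqrt{\Lambda(P)}\big)^2\ge1+\big(1+\sqrt{\Lambda(P')}\big)^2 .
\]
\end{lemma}

\begin{proof}
Note that $\Lambda(P')>0$. Take $t>0$ such that $P'>0$ on $[0,t]$ and $\lambda:=tP''(t)/P'(t)>0$. Rescale so that $t=1$. Since $P>0$ on $[0,1]$, we can write $P(s)=P(1)\prod_i(1-(1-s)r_i)$ with all $r_i<1$. Put $g=\sum r_i>0$ and $\nu=(\sum r_i^2)^{1/2}>0$. Then $\lambda=(g^2-\nu^2)/g$, so $g>\nu$.

Let $s\ge0$ and $h=1-s$, and suppose $y:=1+h\nu>0$. Every factor $1-hr_i$ is positive: use $r_i<1$ if $h\ge0$, and $r_i\ge-\nu$ if $h<0$. Hence $P>0$ on $[0,s]$. Since $r\mapsto h/(1-hr)$ is nondecreasing on $[-\nu,r_i]$,
\[
\frac{P'(s)}{P(s)}=g+\sum_i\frac{hr_i^2}{1-hr_i}\ge g+\frac{h\nu^2}{y}=g+\nu-\frac\nu y .
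\]
With $A=1+\nu$ and $B=1+g/\nu$ we have $s=(A-y)/\nu$. Thus $\Lambda(P)\ge(A-y)(B-1/y)$ for all $y\in(0,A]$. The choice $y=\sqrt{A/B}$ gives $\Lambda(P)\ge(\sqrt{AB}-1)^2$, that is, $(1+\sqrt{\Lambda(P)})^2\ge AB$.

Finally, the positive numbers $X=(g-\nu)/\nu$ and $Y=\nu(g+\nu)/g$ satisfy $XY=\lambda$ and
\[
AB=2+\lambda+X+Y\ge1+(1+\sqrt\lambda)^2 .
\]
Take the supremum over $t$.
\end{proof}

\begin{lemma}\label{lem:dual}
If $a>0$ and $\delta(a)\le(\sqrt k-1)^2$, then $a:M>0$ for all $M\in\Gamma_k$.
\end{lemma}

\begin{proof}
Let $m\in\Gamma_k$ be the diagonal of $M$ in an eigenbasis of $a$, and let $P(t)=\prod(1+tm_i)$. The derivatives of $P$ have only real roots, and those of order at most $k$ are positive at $0$. In particular $\Lambda(P^{(k-1)})>0$. Applying Lemma~\ref{lem:poly} a total of $k-1$ times gives $(1+\sqrt{\Lambda(P)})^2>k$. So there is $t>0$ such that all $y_i=1+tm_i$ are positive and
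\[
\sum_i(1-1/y_i)>(\sqrt k-1)^2 .
\]
Let $c$ attain the minimum in \eqref{eq:delta}. From $c^2\sigma_i^2y_i+1/y_i\ge2c\sigma_i$ we get
\[
c^2\sigma_i^2\,tm_i\ge(1-1/y_i)-(1-c\sigma_i)^2 .
\]
Summing over $i$ yields $c^2t\,(a:M)>(\sqrt k-1)^2-\delta(a)\ge0$.
\end{proof}

We also record how $\delta$ changes under a shift. If $a\ge I$, then $a-\eta I\ge(1-\eta)a$ and $a+\eta I\le(1+\eta)a$. Writing $\sigma_i-\sigma_j=(\sigma_i^2-\sigma_j^2)/(\sigma_i+\sigma_j)$ in \eqref{eq:delta} gives
\begin{equation}\label{eq:shift}
\delta(a-\eta I)\le\frac{\delta(a)}{(1-\eta)^2}\quad(0<\eta<1),\qquad
\delta(a+\eta I)\ge\frac{\delta(a)}{(1+\eta)^2}\quad(\eta>0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and of the upper bound in (b)]
If $k=d$ or $\delta=0$, Lemma~\ref{lem:hessian} applies with $\eta=1$. Otherwise let $\eta=1-\sqrt\delta/(\sqrt k-1)\in(0,1)$. By \eqref{eq:shift} and Lemma~\ref{lem:dual}, $(a-\eta I):M>0$ for all $a\in\Ac$ and $M\in\Gamma_k$. Lemma~\ref{lem:hessian} now gives (a). Consequently $p_*\le\min\{d,\lfloor(1+\sqrt\delta)^2\rfloor+1\}$.
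\end{proof}

\section{Lower Bounds on the Critical Exponent}\label{app:lower}

In this appendix and the next, diagonal matrices are identified with vectors. Squares and square roots of vectors are taken entrywise, $\e_k$ is the $k$th basis vector, and $\one=(1,\dots,1)$.

Let $\Cc$ be the convex cone, with the origin removed, generated by a finite permutation-invariant set of diagonal matrices in $\Ac$, not all scalar. Its interior $\Cc^\circ$ is nonempty and contains $\one$.

\begin{lemma}\label{lem:Psi}
If $C_p(\Ac)<\infty$, there is a permutation-invariant, $q$-homogeneous function $\Psi:\Cc\to(0,\infty)$ that satisfies $\Psi(B)\ge|B|_1^q$ and is concave on every slice $\Cc\cap\{B_k=\mathrm{const}\}$.
\end{lemma}

\begin{proof}
A \emph{splitting} of $B\in\Cc$ is a representation $B=\theta B'+(1-\theta)B''$ with $\theta\in(0,1)$, $B',B''\in\Cc$, and $B'_k=B''_k$ for some $k$. A finite binary tree of splittings with root $B$ defines a probability distribution on its leaves. Let $\Psi(B)$ be the supremum, over all such trees, of the expectation of $|\cdot|_1^q$ at the leaves. All the stated properties are immediate except finiteness.

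Fix a tree, and add $\varepsilon\one$ to all its vertices, so that they lie in $\Cc^\circ$. We construct a smooth field $Z:\T^d\to\Cc^\circ$ with
\[
\sum_i\partial_{ii}Z_i=0,\qquad\int Z=B+\varepsilon\one,
\]
that takes the leaf values on disjoint open sets whose measures are arbitrarily close to the leaf probabilities. We start with the constant field and perform the splittings one at a time.

Suppose that $Z\equiv\theta B'+(1-\theta)B''$ on an open set $\Omega$, and let $H=B'-B''$, so that $H_k=0$. Choose a smooth $1$-periodic $\chi$ with $\chi''\in[-\theta,1-\theta]$, such that $\chi''=1-\theta$ on an interval of length almost $\theta$ and $\chi''=-\theta$ on an interval of length almost $1-\theta$. Choose $\zeta\in C_c^\infty(\Omega)$ with values in $[0,1]$ that equals $1$ on an open set of almost full measure in $\Omega$. With $\varphi=n^{-2}\zeta(x)\chi(nx_k)$, add to $Z$ the field
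\[
T=(\partial_{kk}\varphi)\,H-\Big(\sum_iH_i\,\partial_{ii}\varphi\Big)\e_k .
\]
It has mean zero and satisfies $\sum_i\partial_{ii}T_i=0$. Moreover, $T-\zeta\chi''(nx_k)H$ tends to zero uniformly as $n\to\infty$, and it vanishes where $\zeta\equiv1$. For large $n$ the new field takes values in $\Cc^\circ$ and realizes the splitting.

Every point of $\Cc^\circ$ is a combination of the generators $a_n$ with positive coefficients. By a partition of unity, $Z=\sum w_na_n$ with smooth positive $w_n$. Up to normalization this is a stationary family, and $d\,W\le|Z|_1\le Kd\,W$. Hence
\[
\int|Z|_1^q\le\big(K\,C_p(\Ac)\,|B+\varepsilon\one|_1\big)^q .
\]
It follows that $\Psi(B)\le(KC_p(\Ac)|B|_1)^q$.
\end{proof}

\begin{lemma}\label{lem:U}
The function $U=(p-1)\log\Psi$ is concave on $\Cc$. If $G$ and $G'$ are supergradients of $U$ at points $B$ and $B'$ of $\Cc^\circ$, then
\begin{gather}
G\cdot B=p,\qquad G\cdot A\ge0\quad\text{for all }A\in\Cc,\label{eq:euler}\\
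(G-G')\cdot(B-B')\le-\frac{(B_k-B_k')^2}{B_kB_k'}\quad\text{for every }k.\label{eq:mono}
\end{gather}
\end{lemma}

\begin{proof}
Since $(p-1)(q-1)=1$, we have
\[
U(B)-\log B_k=(p-1)\log\big(B_k\Psi(B/B_k)\big).
\]
The argument of the last logarithm is the perspective of a concave function, so it is concave. Thus $U-\log B_k$ is concave, and so is $U$. Monotonicity of the supergradient $G-\e_k/B_k$ of $U-\log B_k$ gives \eqref{eq:mono}. The identity $U(sB)=U(B)+p\log s$ gives $G\cdot B=p$. Finally, $U(B+sA)$ is bounded below for $s\ge0$, so $G\cdot A\ge0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
Assume $\delta>0$ and $C_p(\Ac)<\infty$. Let $a=(a_1,\dots,a_d)\in\Ac$ be diagonal with $\delta(a)=\delta$, and let $\Cc$ be generated by its permutations. We use the implication
\begin{equation}\label{eq:sqrt}
A\in\Cc^\circ\ \Longrightarrow\ \sqrt A\in\Cc^\circ .
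\end{equation}
Indeed, $\sqrt t$ is increasing and $\sqrt t/t$ is decreasing, so $\sqrt A/|\sqrt A|_1$ is majorized by $A/|A|_1$. It is therefore an average of permutations of $A/|A|_1$ \cite{MOA}.

\emph{The bound $p\ge\delta/2$.} Let $B=\sqrt{a+\eta\one}$ with $\eta>0$, and let $G$ be a supergradient at $B$. Apply \eqref{eq:mono} with $B'$ and $G'$ obtained by exchanging the entries $i$ and $j$. This gives
\[
2(G_i-G_j)(B_i-B_j)B_iB_j\le-(B_i-B_j)^2 .
\]
Summing over $i<j$,
\[
2\Big(\sum_iB_i\Big)G\cdot B^2-2\Big(\sum_iB_i^2\Big)G\cdot B\le-\sum_{i<j}(B_i-B_j)^2 .
\]
Since $B^2\in\Cc$, \eqref{eq:euler} and \eqref{eq:delta} yield $2p\ge\delta(a+\eta\one)$. Let $\eta\to0$.

\emph{The bound $p\ge(1+K/d)^{-2}\delta$.} The factor $2$ was lost because an exchange moves two coordinates. We avoid this by keeping one spare value. Let $a_0=\frac1d\sum_{i=1}^da_i$, fix $\eta>K/d$, and set
\[
s_l=\sqrt{a_l+\eta},\qquad l=0,\dots,d .
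\]
Let $B^{(l)}\in\R^d$ list the $d$ values $s_i$ with $i\ne l$. We claim that $(B^{(l)})^2\in\Cc^\circ$. This is clear for $l=0$. For $l\ge1$, up to a permutation,
\[
(B^{(l)})^2=a+(a_0-a_l)\e_l+\eta\one=Ra+\Big(\eta-\frac{a_l}d\Big)\one,
\qquad R=I-\e_l\e_l^{\top}+\frac{\e_l\one^{\top}+\one\e_l^{\top}}d .
\]
The matrix $R$ has nonnegative entries, and all its row and column sums equal $1+1/d$. By Birkhoff's theorem $Ra\in\Cc$, which proves the claim. By \eqref{eq:sqrt}, also $B^{(l)}\in\Cc^\circ$.

Choose a supergradient $G^{(l)}$ at $B^{(l)}$, and write $G_i^{(l)}$ for its entry at the position that holds $s_i$. For $i\ne l$, the vectors $B^{(l)}$ and $B^{(i)}$ can be ordered so that they differ in at most one position. Since $U$ is permutation invariant, \eqref{eq:mono} gives
\[
\big(G^{(l)}_i-G^{(i)}_l\big)(s_i-s_l)\,s_is_l\le-(s_i-s_l)^2 .
\]
Summing over $0\le i<l\le d$ gives
\[
\sum_{l=0}^d\Big(s_l\,G^{(l)}\cdot(B^{(l)})^2-s_l^2\,G^{(l)}\cdot B^{(l)}\Big)\le-\sum_{i<l}(s_i-s_l)^2 .
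\]
By \eqref{eq:euler}, \eqref{eq:delta}, and \eqref{eq:shift},
\[
p\ge\frac{\sum_{i<l}(s_i-s_l)^2}{\sum_ls_l^2}=\min_{c>0}\sum_{l=0}^d(1-cs_l)^2\ge\delta(a+\eta\one)\ge\frac{\delta}{(1+\eta)^2}.
\]
Let $\eta$ decrease to $K/d$.
\end{proof}

\section{Exact Thresholds for Interval Classes}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Let $\Cc$ be generated by $\{1,K\}^d$, so that $\Cc=\{B>0:\max_iB_i\le K\min_iB_i\}$.

\emph{Asymptotics.} Run the last argument of Appendix~\ref{app:lower} with this cone, starting from the eigenvalues of any matrix in $\Ac$. Now $(B^{(l)})^2\in\Cc^\circ$ for every $\eta>0$, so $p_*\ge\delta(\Ac)$. Put $\tau=(\sqrt K-1)^2/(\sqrt K+1)^2$. Summing $(\sigma_i-1)(\sqrt K-\sigma_i)\ge0$ over $i$ gives
\[
(1+\sqrt K)\tr\sigma\ge\tr\sigma^2+d\sqrt K\ge2\big(d\sqrt K\tr\sigma^2\big)^{1/2},
\]
so $\delta(\Ac)\le\tau d$. Taking $\lfloor d/(1+\sqrt K)\rfloor$ eigenvalues equal to $K$ and the others equal to $1$ gives $\delta(\Ac)\ge\tau d-O_K(1)$. Theorem~\ref{thm:main}(a) completes the asymptotic formula.

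By (F2) and Theorem~\ref{thm:dichotomy}, it remains to show that $C_k(\Ac)<\infty$ if and only if no $\mu_j$ lies in $\overline\Gamma_k$. Define
\[
K_0=\min\Big\{\frac{\sum_im_i^+}{\sum_im_i^-}:\ m\in\overline\Gamma_k\setminus\{0\}\Big\}\in(1,\infty].
\]
Here $K_0>1$ because $S_1\ge|m|_2$ on $\overline\Gamma_2$. Averaging the negative entries of $m$, and separately its other entries, preserves both $\overline\Gamma_k$ and the ratio. Increasing entries also preserves $\overline\Gamma_k$. Hence $K_0\le K$ if and only if some $\mu_j\in\overline\Gamma_k$.

\emph{Sufficiency.} Let $K<K_0$. By compactness, there is $\eta>0$ with $\sum m_i^+-K\sum m_i^-\ge\eta\sum m_i$ on $\overline\Gamma_k$. Applying this to the eigenvalues of $M$ shows that $a:M\ge\eta\tr M$ for $a\in\Ac$ and $M\in\Gamma_k$. Lemma~\ref{lem:hessian} gives $C_k(\Ac)<\infty$.

\emph{Necessity.} Let $K_0\le K$, and suppose that $C_k(\Ac)<\infty$. Take $\Psi$ and $U$ from Appendix~\ref{app:lower} with $p=k$. The minimum defining $K_0$ is attained at a vector with $j$ entries $-x<0$ and $d-j$ entries $1$, where $1\le j<d$. For $0\le i\le j$, let $m^i$ denote a vector in $\{1,-x\}^d$ with $i$ negative entries. Put $A(m)=\nabla S_k(m)$.

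We first show that $A(m^j)\in\Cc$. Let $a$ equal $K_0$ at the negative entries of $m^j$ and $1$ elsewhere. Then $a\cdot m\ge0$ on $\overline\Gamma_k$, with equality at $m^j$. Hence $m^j\in\partial\Gamma_k$ and $S_k(m^j)=0$. A real-rooted polynomial of degree $d$ with nonzero constant term cannot have two consecutive zero coefficients up to its degree. Thus $S_{k-1}(m^j)>0$, so $m^j\in\Gamma_{k-1}$ and $\one\cdot A(m^j)>0$. Near $m^j$, the cone $\Gamma_k$ is therefore the smooth region $\{S_k>0\}$, and $A(m^j)$ is a positive multiple of $a\in\Cc$.

Next we show that $A(m^i)\in\Cc^\circ$ for $i<j$. This is clear for $i=0$. For $1\le i\le j$, let $n^i\in\R^{d-2}$ be $m^i$ with one entry of each sign deleted. The entries of $A(m^i)$ at the negative and at the positive positions are, respectively,
\[
S_{k-1}(n^i)+S_{k-2}(n^i)\qquad\text{and}\qquad S_{k-1}(n^i)-xS_{k-2}(n^i).
\]
For $i=j$ they are positive with ratio $K_0>1$. So $S_{k-2}(n^j)$ and $S_{k-1}(n^j)$ are positive, and $n^j\in\Gamma_{k-1}$ by (F2). For $i<j$ the vector $n^i$ is obtained from $n^j$ by increasing entries, so $S_{k-1}/S_{k-2}$ is strictly larger at $n^i$. The two entries are then positive with ratio in $(1,K_0)$, as required.

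For $m\in\{1,-x\}^d$, let $m^{[l]}$ be $m$ with its $l$th entry switched, and define the Markov generator
\[
\mathcal L\phi(m)=\sum_{l=1}^d\frac{|m_l|}{1+x}\big(\phi(m^{[l]})-\phi(m)\big).
\]
We have $\frac{|m_l|}{1+x}(m^{[l]}-m)=-m_l\e_l$. So $\mathcal L\phi=-r\phi$ for every homogeneous polynomial $\phi$ of degree $r$ that is affine in each variable. In particular,
\[
\mathcal LS_k=-kS_k,\qquad\mathcal LA=-(k-1)A .
\]

Let $m=m^i$ with $i<j$, let $G$ be a supergradient of $U$ at $A(m)$, and put $Y=\Psi\circ A$. The vectors $A(m)$ and $A(m^{[l]})$ have the same $l$th entry, so $\Psi=e^{U/(k-1)}$ is concave on the segment between them. Therefore
\[
Y(m^{[l]})-Y(m)\le\frac{Y(m)}{k-1}\,G\cdot\big(A(m^{[l]})-A(m)\big).
\]
Summing with the rates of $\mathcal L$ and using \eqref{eq:euler}, we get $\mathcal LY(m)\le-kY(m)$.

Let $\lambda=\max_{i\le j}S_k(m^i)/Y(m^i)>0$ and $\phi=\lambda Y-S_k$. Then $\phi(m^i)\ge0$ for all $i\le j$, and $\phi(m^j)>0$. Take the largest $i$ with $\phi(m^i)=0$. Since $\phi(m^{i+1})>0$, we have $\mathcal L\phi(m^i)>0$. But $\mathcal L\phi(m^i)\le-k\phi(m^i)=0$, a contradiction.

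Finally, $S_1(\mu_j)>0$, and $2S_2(\mu_j)=j(d-j)\big[j(d-j)(K-1)^2-jK^2-(d-j)\big]$. This gives \eqref{eq:cordes}.
\end{proof}

\section{Finitely Many Controls}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take a stationary family, and merge equal matrices so that it has at most $N$ terms. Evolve each $w_n$ by the heat equation $\partial_tw_n=\Delta w_n$. This preserves positivity and \eqref{eq:stat}. Testing \eqref{eq:stat} with $W^{q-1}$ gives
\[
\int W^{q-2}\,\nabla W\cdot\sum_na_n\nabla w_n=0 .
\]
The matrices $I-\frac2{K+1}a_n$ have operator norm at most $\kappa=\frac{K-1}{K+1}$. Hence
\[
\int W^{q-2}|\nabla W|^2=\int W^{q-2}\,\nabla W\cdot\sum_n\Big(I-\frac{2a_n}{K+1}\Big)\nabla w_n
\le\kappa\int W^{q-2}|\nabla W|\sum_n|\nabla w_n| .
\]
Since $1<q\le2$, we have $\sum_nw_n^{2-q}\le N^{q-1}W^{2-q}$. Two applications of the Cauchy--Schwarz inequality now give
\[
\int W^{q-2}|\nabla W|^2\le\kappa^2\int W^{q-2}\Big(\sum_n|\nabla w_n|\Big)^2\le\beta\sum_n\int w_n^{q-2}|\nabla w_n|^2 .
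\]
Every positive solution of the heat equation satisfies $\frac{d}{dt}\int w^q=-q(q-1)\int w^{q-2}|\nabla w|^2$, and $W\to1$ as $t\to\infty$. Integrating in time, we find at $t=0$ that
\[
\int W^q-1\le\beta\sum_n\int w_n^q\le\beta\int W^q .
\]
This proves the bound on $C_p(\Ac)$. The bound on $p_*$ follows from $2\log(1/\kappa)\ge4/K$.

For the converse, we may assume that $n=\lfloor\log_2N\rfloor$ is large, since $p_*\ge1$. Take the diagonal matrices whose first $n$ entries lie in $\{1,K\}$ and whose other diagonal entries equal $1$. Every stationary family on $\T^n$ lifts to $\T^d$, so Theorem~\ref{thm:interval} gives $p_*\ge c_K\log N$.
\end{proof}

\end{document}
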